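# Following a Linear Program Through a Change of Fixed Rank r ≥ 2 in Its Matrix: Complexity Exponents Strictly Between 1/2 and 1

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study the linear programs $\min\{c^Tx : (A+\lambda E)x=b,\ x\ge 0\}$, $0\le\lambda\le1$, in $n$ variables, where $E$ has rank at most $r$. We assume full row rank and strict primal and dual feasibility for every $\lambda$, and let $W$ bound $|\pi^TEx|$ over the $\varepsilon$-optimal primal and dual solutions. Starting from an approximate center for $\lambda=0$, a trajectory-following algorithm produces $\varepsilon$-optimal solutions for all $\lambda$, as piecewise rational functions, in $O(1+(\sqrt r\,nW/\varepsilon)^{r/(r+1)})$ iterations. Each iteration solves one parametric Newton system and finds one root of a polynomial of degree at most $4r$.

We also show that the exponent $1/2$ of $1/\varepsilon$, familiar from parametric right-hand sides, is optimal for $r=1$ and is unattainable for every $r\ge2$. The lower bounds use programs with $O(\ln(1/\varepsilon))$ variables and bounded $W$, and they apply to every piecewise rational approximation of the optimal value. Thus, if factors polynomial in $n$ are allowed, the optimal exponent for each fixed rank $r\ge 2$ lies strictly between $1/2$ and $1$. It tends to $1$ as $r$ grows.

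**Key Words:** Linear program, parametric programming, warm start, trajectory method, Newton's method, lower bound.

**Running Header:** Trajectories with a Parameter in the Matrix

## 1. Introduction

The subject of this paper is the cost of carrying the solution of a base-case linear program through a continuum of amended versions, when the amendment is to the constraint matrix. The matrix $A$ becomes $A+\lambda E$, and we want a solution of accuracy $\varepsilon$ for every $\lambda\in[0,1]$. Such families arise when a yield, an efficiency or a loss rate in a model is varied. An exact description may need exponentially many pieces (Murty [17]), so we ask how the work grows with $1/\varepsilon$.

When the parameter is only in the right-hand side or only in the objective, the answer is well understood. The optimal value is then convex or concave, and order $\varepsilon^{-1/2}$ linear pieces suffice, see Rote [21]. Giesen et al. [13] and Mairal and Yu [16] obtain the same exponent for solution paths, and Freund and Tan [11] trace analytic centers as a right-hand side varies.

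A parameter in the matrix destroys convexity. Freund [9], Zuidwijk [23] and Derval et al. [7] analyze an optimal basis as $\lambda$ varies, and [7] uses low rank of $E$ to do so cheaply. Derval et al. [6] compute bounds on the optimal value and refine them adaptively. The warm-start analysis of Yildirim and Wright [22] permits a change of data proportional to the barrier parameter, which leads to order $1/\varepsilon$ steps. This is also the order obtained for general solution paths by Giesen, Jaggi and Laue [12].

Our starting point is the balanced trajectory of Freund [10]. After a projective transformation, it is a path of analytic centers whose parameter occupies one entry of the matrix. Freund traces it by writing the Newton step as a function of the parameter and advancing until that step has a prescribed norm. He obtains a rate of order $n$ rather than $\sqrt n$, and attributes the loss to a monotonicity property that he could not establish. This suggests a general question. When the parameter is in the matrix, what can replace monotonicity, and does a square-root law survive?

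We show that the answer depends on the rank $r$ of $E$. Assume full row rank and strict primal and dual feasibility for all $\lambda$, and let $W$ bound $|\pi^TEx|$ over the $\varepsilon$-optimal solutions. Started near the center of the base case, Freund's step rule covers the whole family in

$$O\Big(1+\big(\sqrt r\,nW/\varepsilon\big)^{r/(r+1)}\Big)$$

iterations (Theorem 5.1). Now let $\sigma_r$ be the best exponent of $W/\varepsilon$ for the size of a piecewise rational approximation to the optimal value, however it is computed, with factors polynomial in $n$ allowed. We prove (Theorem 6.1) that $\sigma_1=1/2$, and that for $r\ge2$

$$\frac12<\sigma_r\le\frac r{r+1},\qquad \sigma_r\ge1-\frac{C\ln r}{r^{1/3}},$$

where $C$ is an absolute constant. So every fixed rank admits an exponent below $1$, and the square-root law fails already at rank two. We do not determine $\sigma_r$ exactly for $r\ge2$.

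The replacement for monotonicity is a skew-symmetric kernel of rank at most $2r$ that is nonnegative on every ordered pair of points of the trajectory. We exploit it by a volume argument in the spirit of Dudley's approximation of convex bodies [8]. The lower bounds use self-similar curves with the same ordering property. In rank two these are akin to the vertical curves in the Heisenberg group with Hausdorff dimension above two, studied by Antonelli and Young [2]. We encode them in small linear programs by an aggregated form of the disjunctive formulation of Balas [3], applied recursively. Recursive formulations of logarithmic size are familiar from Ben-Tal and Nemirovski [4].

Section 2 gives the assumptions and defines $\sigma_r$. Section 3 treats the trajectory and the Newton step. The algorithm is stated in Section 4, and its iterations are counted in Section 5. Sections 6 and 7 prove the lower bounds. Section 8 applies the results to the method of centers and answers the monotonicity question of [10]. Section 9 lists open questions.

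## 2. Notation, Standard Form, and Assumptions for the Parametric Program

**Notation.** We write $e$ for the vector of ones, $X$ for the diagonal matrix formed from $x$, and $\|\cdot\|$ for the Euclidean norm. Scalar functions act on vectors componentwise. For $x,x'>0$, let $\operatorname{dist}(x,x')=\|\ln x-\ln x'\|$.

**The Parametric Program.** Put $A_\lambda=A+\lambda E$. For $\lambda\in[0,1]$ consider

$$LP_\lambda:\qquad z(\lambda)=\min\{c^Tx: A_\lambda x=b,\ x\ge0\},\qquad x\in R^n,$$

$$LD_\lambda:\qquad \max\{b^T\pi: A_\lambda^T\pi+s=c,\ s\ge0\}.$$

Fix $\varepsilon>0$. A feasible solution of either program is *$\varepsilon$-optimal* if its objective value is within $\varepsilon$ of $z(\lambda)$. We assume:

**A(i)** $E$ has rank at most $r$, where $r\ge1$.

**A(ii)** For every $\lambda\in[0,1]$, $A_\lambda$ has full row rank, $LP_\lambda$ has a feasible solution with $x>0$, and $LD_\lambda$ has a feasible solution with $s>0$.

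**A(iii)** The number $W>0$ satisfies $|\pi^TEx|\le W$ whenever $x$ is $\varepsilon$-optimal for $LP_\lambda$ and $\pi$ is $\varepsilon$-optimal for $LD_{\lambda'}$, with $\lambda,\lambda'\in[0,1]$.

Under A(ii) the $\varepsilon$-optimal solutions are uniformly bounded, so A(iii) only names a scale. A value of $W$ that is valid for $\varepsilon$ remains valid for all smaller $\varepsilon$. The algorithm does not need to know $W$.

**The Exponent $\sigma_r$.** A *piecewise rational function* is given by a partition of $[0,1]$ into intervals and, on the $i$-th interval, a ratio of polynomials of degree at most $D_i$ whose denominator does not vanish there. Its *size* is $\sum_i(D_i+2)$.

We define $\sigma_r$ as the infimum of the $\sigma\ge0$ for which there is a constant $C=C(r,\sigma)$ with the following property. Whenever A(i)–A(iii) hold, $z(\cdot)$ is uniformly within $\varepsilon$ of a piecewise rational function of size at most

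$$C\,n^C\,(1+W/\varepsilon)^\sigma. \tag{2.1}$$

## 3. The Trajectory of Centers, and Newton Steps Near It

Set $\mu=\varepsilon/n$. By A(ii), the system

$$A_\lambda x=b,\qquad A_\lambda^T\pi+s=c,\qquad Xs=\mu e,\qquad x,s>0 \tag{3.1}$$

has a unique solution $(x(\lambda),\pi(\lambda),s(\lambda))$. Its duality gap is $\varepsilon$. These solutions form the *trajectory*, along which $\mu$ stays fixed. Define

$$K(\lambda,\lambda')=\pi(\lambda)^TEx(\lambda')-\pi(\lambda')^TEx(\lambda).$$

This kernel is skew-symmetric, has rank at most $2r$, and satisfies $|K|\le2W$.

**Proposition 3.1 (Ordering Property).** If $\lambda<\lambda'$, then

$$(\lambda'-\lambda)K(\lambda,\lambda')\ \ge\ \mu\operatorname{dist}\big(x(\lambda),x(\lambda')\big)^2 .$$

In particular, $K(\lambda,\lambda')\ge0$.

**Proof:** Use primes for the solution at $\lambda'$. Primal feasibility gives

$$A_\lambda(x-x')=(\lambda'-\lambda)Ex',\qquad A_{\lambda'}(x-x')=(\lambda'-\lambda)Ex.$$

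Also $s'-s=A_\lambda^T\pi-A_{\lambda'}^T\pi'$. Hence

$$(\lambda'-\lambda)K(\lambda,\lambda')=(x-x')^T(s'-s)=\mu\sum_j\Big(\frac{x_j}{x'_j}+\frac{x'_j}{x_j}-2\Big).$$

Now use $2\cosh u-2\ge u^2$. ■

Let $\bar x>0$, feasible or not. The primal Newton step from $\bar x$ for the barrier problem at $\lambda$ leads to the unique solution $(\hat x,\hat\pi,\hat s)$ of

$$A_\lambda\hat x=b,\qquad A_\lambda^T\hat\pi+\hat s=c,\qquad \bar X^{-1}\hat x+\mu^{-1}\bar X\hat s=2e. \tag{3.2}$$

Put $d=\bar X^{-1}\hat x-e$ and $N(\bar x,\lambda)=\|d\|$. Then

$$\hat x=\bar X(e+d),\qquad \hat s=\mu\bar X^{-1}(e-d). \tag{3.3}$$

The next estimates are of a standard kind, see Roos and Vial [20] and [10].

**Proposition 3.2 (Properties of the Newton Step).** Let $N=N(\bar x,\lambda)$.

(i) If $N<1$, then $\hat x>0$ and $\hat s>0$, both $\hat x$ and $\hat\pi$ are $\varepsilon$-optimal, and $N(\hat x,\lambda)\le N^2$.

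(ii) $\operatorname{dist}(\bar x,x(\lambda))\ge\ln(1+N)$.

(iii) If $N<1$, then $\operatorname{dist}(\bar x,x(\lambda))\le N/\sqrt{1-N}$.

**Proof:** (i) Positivity follows from (3.3). So does $\hat X\hat s=\mu(e-d^2)$, and therefore the duality gap is at most $n\mu=\varepsilon$.

Let $d'$ and $s'$ be the scaled direction and the dual slack obtained from (3.2) with $\hat x$ in place of $\bar x$. Then $\hat Xd'$ lies in the null space of $A_\lambda$, and $\hat s-s'$ lies in its row space. Since $\mu^{-1}\hat X(\hat s-s')=d'-d^2$, we obtain

$$\|d'\|^2=d'^T(d^2)\le\|d'\|\,\|d\|^2 .$$

(ii), (iii) Let $u=\ln x(\lambda)-\ln\bar x$. The vectors $x(\lambda)-\hat x$ and $s(\lambda)-\hat s$ are orthogonal. After scaling by $\bar X^{-1}$ and $\mu^{-1}\bar X$ they become

$$(\cosh u-e)+(\sinh u-d)\qquad\text{and}\qquad(\cosh u-e)-(\sinh u-d).$$

Hence $\|\sinh u-d\|=a$, where $a=\|\cosh u-e\|$. Let $D=\sum_j(\cosh u_j-1)\ge a$. Since $\|\sinh u\|^2=a^2+2D$,

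$$\sqrt{a^2+2D}-a\ \le\ N\ \le\ \sqrt{a^2+2D}+a .$$

The left side decreases in $a$ and the right side increases, so we may replace $a$ by $D$. Writing $D=\cosh\tau-1$ with $\tau\ge0$ gives

$$1-\exp(-\tau)\le N\le\exp(\tau)-1 .$$

The power series of $\cosh$ shows that $D\le\cosh\|u\|-1$. Thus $\tau\le\|u\|$, which proves (ii). For (iii),

$$\|u\|^2\le2D=\exp(\tau)\,(1-\exp(-\tau))^2\le N^2/(1-N).\qquad ■$$

## 4. An Algorithm for Tracing the Trajectory

The algorithm starts from an approximate center of the base case, which any standard path-following method for $LP_0$ can supply.

**A(iv)** A point $x^0>0$ with $N(x^0,0)\le1/9$ is given.

The step rule below is that of [10], applied to a general matrix $E$.

**Algorithm 1** $(A,E,b,c,\varepsilon,x^0)$

**Step 0 (Initialize).** Set $\mu=\varepsilon/n$, $\lambda_0=0$, $k=0$.

**Step 1 (Parametric Newton Step).** With $\bar x=x^k$, solve (3.2) for $\hat x(\lambda)$ and $\hat\pi(\lambda)$ as functions of $\lambda$.

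**Step 2 (Advance the Parameter).** Let $\lambda_{k+1}$ be the least $\lambda\in(\lambda_k,1]$ with $N(x^k,\lambda)=1/3$. If there is none, let $\lambda_{k+1}=1$.

**Step 3 (Output).** Record $\hat x(\cdot)$ and $\hat\pi(\cdot)$ on $[\lambda_k,\lambda_{k+1}]$. If $\lambda_{k+1}=1$, stop.

**Step 4 (Update).** Set $x^{k+1}=\hat x(\lambda_{k+1})$, increase $k$ by one, and return to Step 1.

**Theorem 4.1 (Validity of the Output).** Under A(i), A(ii) and A(iv), every iterate satisfies $N(x^k,\lambda_k)\le1/9$. The recorded solutions are $\varepsilon$-optimal at every $\lambda\in[\lambda_k,\lambda_{k+1}]$. Their components are ratios of polynomials of degree at most $2r$, with a common denominator that does not vanish on $[0,1]$.

**Proof:** Eliminating $\hat s$ from (3.2) leaves

$$\begin{bmatrix}\mu\bar X^{-2}&-A_\lambda^T\\ A_\lambda&0\end{bmatrix}\begin{bmatrix}\hat x\\ \hat\pi\end{bmatrix}=\begin{bmatrix}2\mu\bar X^{-1}e-c\\ b\end{bmatrix}.$$

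The matrix is nonsingular by A(ii). Its coefficient of $\lambda$ has rank at most $2r$, and the right side does not depend on $\lambda$. The degree of $\det(M_0+\lambda M_1)$ is at most the rank of $M_1$, so Cramer's rule proves the last assertion.

In particular, $N(x^k,\cdot)$ is continuous. If $N(x^k,\lambda_k)\le1/9$, then $N(x^k,\cdot)\le1/3$ on $[\lambda_k,\lambda_{k+1}]$. The other two assertions follow by induction from Proposition 3.2(i). ■

Step 1 can be done in $O(rn^3)$ arithmetic operations by interpolation at $2r+1$ points. Step 2 asks for a root of a polynomial of degree at most $4r$, which we regard as computed exactly. The remark ending Section 5 shows that this is not essential.

## 5. Complexity of Algorithm 1

**Theorem 5.1 (Upper Bound).** Under A(i)–A(iv), Algorithm 1 stops after at most

$$1+18\left(\frac{648\sqrt r\;nW}{\varepsilon}\right)^{r/(r+1)}$$

iterations. Consequently $\sigma_r\le r/(r+1)$.

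The dimension enters only through $\mu=\varepsilon/n$. Every iteration but the last moves the center by at least a fixed distance. By Proposition 3.1, a short advance in $\lambda$ then requires a large value of $K$. The bound $K\le2W$ alone would give order $W/\mu$ iterations. The improvement comes from the next proposition, which limits how often $K$ can be large.

**Proposition 5.1 (Ordered Matrices of Low Rank).** Let $(K_{kl})$, $0\le k,l\le T$, be a skew-symmetric matrix of rank at most $2r$ with $0\le K_{kl}\le1$ for $k\le l$. Then

$$\sum_{k=1}^T (K_{k-1,k})^r\le315\,(9\sqrt r)^r .$$

**Proof:** By Proposition A.1, $K_{kl}=p_k^Tq_l$ for vectors in $R^{2r}$ with $\|p_k\|\le1$ and $\|q_l\|\le\sqrt{2r}$. Let $C_k$ be the convex cone generated by $q_0,\dots,q_k$, and let $D_k(w)$ be the squared distance from $w$ to $C_k$. The functions $D_k$ decrease pointwise with $k$. Put

$$I_k=\int_{\|w\|\le5}D_k(w)\,dw .$$

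If $V_j$ is the volume of the unit ball in $R^j$, with $V_0=1$, then $0\le I_k\le25^{r+1}V_{2r}$.

Fix $k$ with $K_{k-1,k}>0$. Let $p$ and $q$ be the unit vectors along $p_{k-1}$ and $q_k$, and let

$$\delta=\delta_k=p^Tq\ \ge\ K_{k-1,k}/\sqrt{2r}.$$

Write $q=\delta p+\sqrt{1-\delta^2}\,q'$, where $q'$ is a unit vector orthogonal to $p$. Consider the points

$$w=\alpha p+\beta q'+w',\qquad 3\le\alpha\le4,\quad 1\le\beta\le2,\quad w'\perp p,q',\quad\|w'\|^2\le4\delta .$$

They lie in the ball of radius $5$ and fill a volume $V_{2r-2}(4\delta)^{r-1}$.

Since $K_{k-1,l}\le0$ for $l\le k-1$, the linear form $p^T(\cdot)$ is nonpositive on $C_{k-1}$. So $D_{k-1}(w)\ge\alpha^2$. The cone $C_k$ contains the ray through $q$, and $q^Tw\ge0$, so $D_k(w)\le\|w\|^2-(q^Tw)^2$. Therefore

$$\begin{aligned}D_{k-1}(w)-D_k(w)&\ge\delta^2(\alpha^2-\beta^2)+2\alpha\beta\,\delta\sqrt{1-\delta^2}-\|w'\|^2\\ &\ge5\delta\big(\delta+\sqrt{1-\delta^2}\big)-4\delta\ \ge\ \delta .\end{aligned}$$

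Thus $I_{k-1}-I_k\ge4^{r-1}V_{2r-2}\,\delta_k^r$. Summing over these $k$, and using $V_{2r}/V_{2r-2}\le3.15$, gives $\sum\delta_k^r\le315\,(25/4)^r$. The result follows because $25\sqrt2/4<9$. ■

**Proof of Theorem 5.1:** Suppose that the first $T$ iterations do not stop the algorithm. For $1\le k\le T$ we have $N(x^{k-1},\lambda_{k-1})\le1/9$ and $N(x^{k-1},\lambda_k)=1/3$. Parts (ii) and (iii) of Proposition 3.2 give

$$\operatorname{dist}\big(x(\lambda_{k-1}),x(\lambda_k)\big)\ge\ln\frac43-\frac1{\sqrt{72}}>\frac16 .$$

Put $\Delta_k=\lambda_k-\lambda_{k-1}$ and $K_k=K(\lambda_{k-1},\lambda_k)$. By Proposition 3.1,

$$\Delta_kK_k\ge\mu/36 . \tag{5.1}$$

The same proposition shows that the matrix $K(\lambda_k,\lambda_l)/(2W)$ satisfies the hypotheses of Proposition 5.1. Hence $\sum_kK_k^r\le315\,(18\sqrt r\,W)^r$. Since $\sum_k\Delta_k\le1$, Hölder's inequality yields

$$\begin{aligned}T\Big(\frac\mu{36}\Big)^{\frac r{r+1}}&\le\sum_k(\Delta_kK_k)^{\frac r{r+1}}\le\Big(\sum_k\Delta_k\Big)^{\frac r{r+1}}\Big(\sum_kK_k^r\Big)^{\frac1{r+1}}\\ &\le18\,(18\sqrt r\,W)^{\frac r{r+1}} .\end{aligned}$$

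This proves the iteration bound.

The choice $x^0=x(0)$ always satisfies A(iv). By Theorem 4.1, the function $c^T\hat x(\cdot)$ is within $\varepsilon$ of $z(\cdot)$, and each iteration adds at most $2r+2$ to its size. Hence $\sigma_r\le r/(r+1)$. ■

In Step 2 it suffices that $N(x^k,\cdot)\le1/3$ on $[\lambda_k,\lambda_{k+1}]$, and that $N(x^k,\lambda_{k+1})\ge0.3$ unless $\lambda_{k+1}=1$. The proof then holds with $49$ in place of $36$ in (5.1).

## 6. Lower Bounds for All Piecewise Rational Approximations

**Theorem 6.1 (The Exponents).**

(i) $\sigma_1=1/2$.

(ii) $1/2<\sigma_2\le\sigma_r\le r/(r+1)$ for every $r\ge2$.

(iii) There is an absolute constant $C$ such that $\sigma_r\ge1-Cr^{-1/3}\ln r$ for every $r\ge2$.

We will construct programs whose optimal values oscillate rapidly, by repeating a finite configuration of points and hyperplanes at many scales.

Let $m\ge0$. A *flag* is a triple $f=(t,u,v)\in R\times R^m\times R^m$, with norm $|f|=\max\{|t|,\|u\|_\infty,\|v\|_1\}$. It stands for the point with height $t$ and position $u$, together with the hyperplane of slope $v$ through that point. The height of the point of $f'$ above the hyperplane of $f$ is

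$$H(f,f')=t'-t-v^T(u'-u).$$

A *pattern of dimension $m$* consists of an even number $M\ge 2$ of flags $f_i=(t_i,u_i,v_i)$ with $|f_i|\le1/2$, and a number $h\in(0,1/4]$, such that for all $i\ne j$

$$\operatorname{sign}(j-i)\,H(f_i,f_j)\ \ge\ 2h\rho_{ij}+12h^2,\qquad \rho_{ij}=\|u_j-u_i\|_\infty+\|v_j-v_i\|_1 . \tag{6.1}$$

So each hyperplane has all later points above it and all earlier points below it, with a margin. The *ratio* and the *exponent* of the pattern are

$$\kappa=\frac{h^2}{6M},\qquad\sigma=\frac{\ln M}{\ln(1/\kappa)} .$$

**Theorem 6.2 (Oscillating Programs).** Suppose a pattern of dimension $m$ is given, and let $r=m+1$. For each $J\ge1$ there is a parametric program with $n\le9rMJ$ that satisfies A(i)–A(iii) with $W=r+3$ for every $\varepsilon$. There are $M^J$ increasing values of $\lambda$ at which $z(\lambda)-\lambda$ is alternately $0$ and $\kappa^J$.

**Proposition 6.1 (Existence of Patterns).**

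(i) There are patterns of dimension $0$ with exponents tending to $1/2$.

(ii) There is a pattern of dimension $1$ with exponent greater than $1/2$.

(iii) For every integer $p\ge2$ there is a pattern of dimension $O(p^3)$ with exponent at least $1-O((\ln p)/p)$.

Proposition 6.1 is proved in Section 7. We first derive Theorem 6.1, and then prove Theorem 6.2.

**Proof of Theorem 6.1:** The upper bounds are in Theorem 5.1, and $\sigma_r$ is nondecreasing by definition.

Take the program of Theorem 6.2 and $\varepsilon=\kappa^J/3$. If $\tilde z$ is within $\varepsilon$ of $z$, then $\tilde z(\lambda)-\lambda-\kappa^J/2$ alternates strictly in sign at the $M^J$ values. On a piece of degree $D$ its numerator has degree at most $D+1$, so that piece contains at most $D+2$ of the values. The size of $\tilde z$ is therefore at least

$$M^J=(3\varepsilon)^{-\sigma}.$$

As $J$ grows, $W$ stays fixed and $n=O(\ln(1/\varepsilon))$. Comparison with (2.1) gives $\sigma_{m+1}\ge\sigma$. Now apply Proposition 6.1. In (iii), take $p$ of order $r^{1/3}$, and enlarge $C$ to cover small $r$. ■

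**Rescaling Maps.** Write vectors $w\in R^{m+2}$ as $(w_0,w_1,w_2)$ with $w_2\in R^m$. For a flag $f=(t,u,v)$ define

$$\langle f,w\rangle=w_1-tw_0-v^T(w_2-uw_0).$$

Then $\langle f,(1,t',u')\rangle=H(f,f')$. If $|f|\le1$, then $|\langle f,w\rangle|\le4\|w\|_\infty$. For $i=1,\dots,M$ let

$$\phi_i(f)=\big(t_i+h^2t+hv_i^Tu,\ \ u_i+hu,\ \ v_i+hv\big),$$

$$L_iw=\big(w_0,\ \ t_iw_0+h^2w_1+hv_i^Tw_2,\ \ u_iw_0+hw_2\big).$$

If $|f|\le1$, then $|\phi_i(f)|\le1$. Every component of $L_iw$ other than the first has absolute value at most $\frac34\|w\|_\infty$. Expanding the definitions gives the following identity, valid for arbitrary flags and any $h$:

$$\langle\phi_i(f),L_jw\rangle=H(f_i,f_j)\,w_0+h(v_j-v_i)^Tw_2-h\,v^T(u_j-u_i)\,w_0+h^2\langle f,w\rangle. \tag{6.2}$$

Put $\eta=1/(6M)$ and $\alpha_i=(i-1)/M$, so that $\kappa=\eta h^2$ and $\alpha_i+\eta<1$. On pairs $(y,a)\in R^{m+2}\times R^{m+2}$ define

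$$\mathcal C=\{(y,a):\|y\|_\infty\le y_0,\ \|a\|_\infty\le y_0\},$$

$$\Phi_i(y,a)=\big(L_iy,\ L_i(\alpha_iy+\eta a)\big),\qquad S_{f,\lambda}(y,a)=\langle f,\,a-\lambda y\rangle .$$

The linear map $\Phi_i$ preserves $y_0$. It maps the cone $\mathcal C$ into itself, and the interior of $\mathcal C$ into itself.

**Proposition 6.2 (Cost of a Wrong Digit).** Let $|f|\le1$, $\lambda\in[0,1]$ and $(y,a)\in\mathcal C$. Put $\tilde f=\phi_i(f)$ and $\tilde\lambda=\alpha_i+\eta\lambda$. Then

$$S_{\tilde f,\tilde\lambda}(\Phi_i(y,a))=\kappa S_{f,\lambda}(y,a),$$

$$S_{\tilde f,\tilde\lambda}(\Phi_j(y,a))\ge\kappa S_{f,\lambda}(y,a)+8\kappa y_0\qquad(j\ne i).$$

**Proof:** For every $j$ we have $S_{\tilde f,\tilde\lambda}(\Phi_j(y,a))=\langle\phi_i(f),L_jw\rangle$, where

$$w=(\alpha_j-\alpha_i)y+\eta(a-\lambda y).$$

For $j=i$ the claim follows from (6.2).

For $j\ne i$, let $\Delta=|\alpha_j-\alpha_i|\ge6\eta$. Then $\|\eta(a-\lambda y)\|_\infty\le\Delta y_0/3$. Hence $\operatorname{sign}(j-i)\,w_0\ge\frac23\Delta y_0$ and $\|w\|_\infty\le\frac43\Delta y_0$. By (6.1) and (6.2),

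$$\langle\phi_i(f),L_jw\rangle\ge\tfrac23\Delta y_0(2h\rho_{ij}+12h^2)-\tfrac43\Delta y_0(h\rho_{ij}+4h^2)=\tfrac83\Delta h^2y_0\ge16\kappa y_0 .$$

Since $|S_{f,\lambda}(y,a)|\le8y_0$, the claim follows. ■

**Proof of Theorem 6.2:**

*The polytope.* For each level $\ell=1,\dots,J$ and digit $i=1,\dots,M$, introduce variables $(y^{\ell i},a^{\ell i})\in\mathcal C$, and write $q_{\ell i}=y_0^{\ell i}$. Use the abbreviations

$$(y^\ell,a^\ell)=\sum_i\Phi_i(y^{\ell i},a^{\ell i}),\qquad(y^{J+1},a^{J+1})=((1,0,0),\,0).$$

Let $\mathcal P_J$ be the set of values of the variables that satisfy

$$\sum_i(y^{\ell i},a^{\ell i})=(y^{\ell+1},a^{\ell+1}),\qquad\ell=1,\dots,J. \tag{6.3}$$

On $\mathcal P_J$ we have $\sum_iq_{\ell i}=1$ for every $\ell$, so $\mathcal P_J$ is bounded. Splitting the right side of (6.3) into $M$ equal parts, successively for $\ell=J,\dots,1$, gives a point at which all inequalities are strict.

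*The program.* Write $(y,a)=(y^1,a^1)$ and $g=a-\lambda y$. Note that $(y,a)\in\mathcal C$ and $y_0=1$. The program is

$$z(\lambda)=\min_{\mathcal P_J}\Big\{a_0+|g_1-3g_0|+\|g_2\|_1+\kappa^J\sum_{i\text{ even}}q_{Ji}\Big\}. \tag{6.4}$$

To reach standard form, keep each $q_{\ell i}$ as a nonnegative variable. Write each other coordinate of $(y^{\ell i},a^{\ell i})$ as the difference of two nonnegative variables whose sum is $q_{\ell i}$, and delete any dependent equations. Then equate each of the $r$ quantities $g_1-3g_0,\ g_{2,1},\dots,g_{2,m}$ to a difference of two new nonnegative variables of cost $1$. This gives $n=(4r+3)MJ+2r\le9rMJ$.

Only the last $r$ equations contain $\lambda$, so A(i) holds. Each of them has its own variables, so the rows are independent for all $\lambda$. The primal is strictly feasible because $\mathcal P_J$ is. The dual is strictly feasible, with zero multipliers on the last $r$ rows, because $\mathcal P_J$ is bounded. Thus A(ii) holds.

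In every dual feasible solution the multipliers of the last $r$ rows lie in $[-1,1]$. Hence $|\pi^TEx|\le|y_1-3y_0|+\|y_2\|_1\le r+3$, which is A(iii).

*The special parameter values.* For a string $\iota\in\{1,\dots,M\}^J$, start from $f^{J+1}=0$ and $\lambda^{J+1}=0$, and define

$$f^\ell=\phi_{\iota_\ell}(f^{\ell+1}),\qquad\lambda^\ell=\alpha_{\iota_\ell}+\eta\lambda^{\ell+1}.$$

Then $|f^\ell|\le1$ and $\lambda^\ell\in[0,1]$. Put $\lambda(\iota)=\lambda^1$. These $M^J$ numbers increase strictly in the lexicographic order of the strings. Since $M$ is even, the last digit is alternately odd and even in that order.

For $f=(t,u,v)$ let $P(f,\lambda)=\big((1,t,u),\ \lambda(1,t,u)\big)$. Then $\Phi_i(P(f,\lambda))=P(\phi_i(f),\alpha_i+\eta\lambda)$. Assign the value $P(f^{\ell+1},\lambda^{\ell+1})$ to the variables with index $(\ell,\iota_\ell)$, and zero to all others. This defines a point of $\mathcal P_J$, the *canonical point* of $\iota$. It satisfies $a=\lambda(\iota)y$. At $\lambda=\lambda(\iota)$ its objective value is $\lambda$ if $\iota_J$ is odd, and $\lambda+\kappa^J$ if $\iota_J$ is even.

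*Optimality of the canonical point.* Take any point of $\mathcal P_J$, and let $S_\ell=S_{f^\ell,\lambda^\ell}(y^\ell,a^\ell)$. Summing Proposition 6.2 over the digits and using (6.3) gives

$$S_\ell\ge\kappa S_{\ell+1}+8\kappa(1-q_{\ell\iota_\ell}),\qquad S_{J+1}=0 .$$

Write $f^1=(t,u,v)$, $\lambda=\lambda(\iota)$ and $q=q_{J\iota_J}$. It follows that

$$\langle f^1,g\rangle\ge8\kappa^J(1-q)\ge0 . \tag{6.5}$$

Let $\zeta=t-v^Tu\in[-2,2]$. Since $3-\zeta\ge1$ and $\|v\|_\infty\le1$,

$$\langle f^1,g\rangle=(3-\zeta)g_0+(g_1-3g_0)-v^Tg_2\le(3-\zeta)\big(g_0+|g_1-3g_0|+\|g_2\|_1\big).$$

Also $3-\zeta\le5$ and $a_0=\lambda+g_0$. The objective in (6.4) is therefore at least

$$\lambda+\tfrac85\kappa^J(1-q)+\kappa^J\sum_{i\text{ even}}q_{Ji}.$$

This is always at least $\lambda$, and it is at least $\lambda+\kappa^J$ when $\iota_J$ is even. So the canonical point is optimal. ■

## 7. Construction of the Patterns

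Part (ii) of Proposition 6.1 is the delicate one. For a smooth curve of flags $f(\tau)=(t(\tau),u(\tau),v(\tau))$, $0\le\tau\le1$, with $m=1$, put

$$G(\tau,\tau')=\frac{H(f(\tau),f(\tau'))}{\tau'-\tau}.$$

This extends continuously to the diagonal, where it equals $\dot t-v\dot u$. In dimension $0$, the average of $G$ on the diagonal is limited by the range of $t$. In dimension $1$, small fast rotations of $(u,v)$ remove this limit without disturbing the order.

**Proposition 7.1 (Ordered Curves).** For every $\Gamma>0$ there is a smooth curve with $|f(\tau)|<1/2$ and $G(\tau,\tau)\ge\Gamma$ for all $\tau$, and with $G>0$ on $[0,1]^2$.

**Proof:** The curve $(\tau/4,0,0)$ works for $\Gamma=1/4$. It suffices to pass from a curve for $\Gamma$ to a curve for $6\Gamma/5$. Choose $\theta_0>0$ such that $G\ge3\Gamma/4$ whenever $|\tau'-\tau|\le\theta_0$.

For large $\omega$, put $\rho=\sqrt{\Gamma/(2\omega)}$, and define a curve $\hat f=(\hat t,\hat u,\hat v)$ by

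$$\hat u=\rho\cos\omega\tau,\qquad\hat v=\rho\sin\omega\tau,\qquad\hat t=\hat u\hat v/2 .$$

The new curve is $\tilde f=(t+\hat t+v\hat u,\ u+\hat u,\ v+\hat v)$. Use primes for values at $\tau'$. Identity (6.2) with $h=1$ gives

$$H(\tilde f,\tilde f')=H(f,f')+(v'-v)\hat u'-\hat v(u'-u)+H(\hat f,\hat f').$$

Since $u$ and $v$ are Lipschitz, the corresponding quotients satisfy $\tilde G=G+\hat G+O(\rho)$, uniformly on the square.

With $\theta=\tau'-\tau$,

$$H(\hat f,\hat f')=\tfrac12\rho^2\sin\omega\theta+\tfrac12(\hat u'-\hat u)(\hat v'-\hat v).$$

The last term has absolute value at most $\frac12\rho^2(1-\cos\omega\theta)$. Consequently:

- $|\hat G|\le\rho^2\omega=\Gamma/2$ everywhere;
- $\hat G(\tau,\tau)=\Gamma/4$;
- $|\hat G|\le3\rho^2/(2\theta_0)$ when $|\theta|\ge\theta_0$.

Let $\omega\to\infty$, so that $\rho\to0$. For $|\theta|\le\theta_0$ we have $\tilde G\ge\Gamma/4-O(\rho)$. For $|\theta|\ge\theta_0$, $\tilde G$ tends uniformly to $G$, which has a positive minimum. On the diagonal, $\tilde G\ge5\Gamma/4-O(\rho)$. Finally, $\tilde f\to f$ uniformly. So $\tilde f$ has the required properties when $\omega$ is large. ■

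**Proof of Proposition 6.1:** (i) Take $t_i=(i-1)/M-1/2$ and $h^2=1/(12M)$. Then (6.1) holds, and the exponent $\ln M/\ln(72M^2)$ tends to $1/2$.

(ii) Take the curve of Proposition 7.1 for $\Gamma=288$. Choose $\theta_0>0$ such that $G\ge3\Gamma/4$ when $|\tau'-\tau|\le\theta_0$, and let $\Lambda$ be the sum of Lipschitz constants for $u$ and $v$. For large even $M$, put $f_i=f(i/M)$ and $h^2=12/M$. With $\theta=|j-i|/M$, condition (6.1) follows from

$$G(i/M,\,j/M)\ge2h\Lambda+12h^2/\theta . \tag{7.1}$$

If $1/M\le\theta\le\theta_0$, the left side is at least $3\Gamma/4$, and the right side is at most $2h\Lambda+\Gamma/2$. If $\theta>\theta_0$, the left side is at least $\min G>0$, and the right side is at most $2h\Lambda+12h^2/\theta_0$. Since $h\to0$, (7.1) holds for all $i\ne j$ once $M$ is large. The exponent is

$$\frac{\ln M}{\ln(M^2/2)}>\frac12 .$$

(iii) We use the standard low-rank approximation of the greater-than matrix, see Alon et al. [1]. Let $M=2^p$, and identify the indices, in order, with the binary strings of length $p$.

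Take a Euclidean space with two coordinates for each binary string of length less than $p$. For $k=1,\dots,p$, let $U_j$ have entries $(j_k,1)$ at the prefix $j_1\cdots j_{k-1}$, and let $V_i$ have entries $(1,-i_k)$ at the prefix $i_1\cdots i_{k-1}$. All other entries are zero. The squared norms are at most $2p$. Only the first bit at which $i$ and $j$ differ contributes to $V_i^TU_j$, so

$$V_i^TU_j=\operatorname{sign}(j-i).$$

By Proposition A.2, these vectors have images $U'_j,V'_i\in R^m$, with $m=O(p^3)$, for which every inner product changes by at most $1/4$. In particular, the images have norm at most $2\sqrt p$. Put

$$t_i=0,\qquad u_i=\frac{U'_i}{4\sqrt p},\qquad v_i=-\frac{V'_i}{4\sqrt{mp}} .$$

Then $|f_i|\le1/2$, and for $i\neq j$

$$\operatorname{sign}(j-i)H(f_i,f_j)=\operatorname{sign}(j-i)\,\frac{V_i'^TU'_j-V_i'^TU'_i}{16p\sqrt m}\ge\frac1{32p\sqrt m}.$$

The right side of (6.1) is at most $7h$, so $h=1/(224\,p\sqrt m)$ gives a pattern. Its exponent is at least $1-\ln(6/h^2)/\ln M=1-O((\ln p)/p)$. ■

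## 8. Comments on the Method of Centers and on Monotonicity

**The Method of Centers.** The same exponents appear as powers of $n$ when an analytic center is traced toward an optimum. Consider

$$\lambda^*=\min_{x\in\mathcal P}\ \max_{1\le i\le r}\ \frac{P_i(x)}{Q_i(x)},\qquad\mathcal P=\{x\ge0:Ax=b\}.$$

Assume that $A$ has full row rank, and that $\mathcal P$ is bounded and contains a positive point. The $P_i$ and $Q_i$ are linear forms, with $1\le Q_i\le R$ on $\mathcal P$. For $\lambda>\lambda^*$, the unweighted method of centers (see Boyd and El Ghaoui [5]) traces the analytic center of

$$\{(x,w)\ge0:\ Ax=b,\ \ \lambda Q_i(x)-P_i(x)-w_i=0,\ \ i=1,\dots,r\}. \tag{8.1}$$

Let $n$ count all variables in (8.1). This is the trajectory (3.1) with $c=0$, $\mu=1$ and $\varepsilon=n$. A *halving* is a passage from $\lambda^*+\gamma$ to $\lambda^*+\gamma/2$, where $\gamma>0$. For linear programming, Renegar's method of centers [19] halves the gap in $O(\sqrt n)$ steps.

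**Proposition 8.1 (Iterations per Halving).**

(i) Started at an approximate center as in A(iv), Algorithm 1 performs a halving in $O((\sqrt r\,Rn)^{r/(r+1)})$ iterations.

(ii) Suppose there is a pattern of dimension $m\ge1$ and exponent $\sigma$. Then there are problems with $2m$ ratios, $R=5$ and arbitrarily large $n$ for which the trajectory has length $\Omega((n/\ln n)^\sigma)$, in the metric $\operatorname{dist}$, within one halving. Algorithm 1 needs $\Omega((n/\ln n)^\sigma)$ iterations for that halving.

In particular, for two ratios and $R=5$, the worst-case exponent of $n$ is greater than $1/2$ and at most $2/3$. This is a statement about the unweighted trajectory. It gives no lower bound for other ways of computing $\lambda^*$, such as bisection or the weighted methods of Nemirovski [18].

**Proof:** (i) Map the parameter interval of the halving onto $[0,1]$. The nonzero rows of $E$ are then $-(\gamma/2)Q_i$.

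Let $(\pi,s)$ be an $n$-optimal dual solution at some $\lambda$ in the interval. Then $s^T(x,w)\le n$ for every feasible $(x,w)$. The multiplier $\pi_i$ of the $i$-th ratio equals the dual slack of $w_i$, so it is nonnegative. A minimizer of the fractional problem has all $w_i\ge\gamma/2$. Hence $\sum_{i}\pi_i\le2n/\gamma$, and we may take $W=nR$ in Theorem 5.1.

(ii) On $\mathcal P_J$, in standard form, take the $2m$ ratios

$$\frac{a_1+3a_0\pm a_{2,j}}{y_1+3y_0\pm y_{2,j}},\qquad j=1,\dots,m .$$

The denominators lie in $[1,5]$. Let $n_0=O(J)$ be the number of variables so far, including the $w_i$. Add $n_1=\lceil8n_0\kappa^{-J}\rceil$ nonnegative variables whose sum is $2+a_0$. Then $n=n_0+n_1$, and $M^J=\Omega((n/\ln n)^\sigma)$.

At the canonical point of $\iota$ all ratios equal $\lambda(\iota)$. Hence $\lambda^*\le0$, and $[1/2,1]$ lies within one halving. This interval contains the $M^J/2$ values $\lambda(\iota)$ with $\iota_1>M/2$.

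Consider the center at such a value $\lambda$. The ratio constraints say that $g_1+3g_0\le-\|g_2\|_\infty$. In the notation of (6.5),

$$\langle f^1,g\rangle=(g_1+3g_0-v^Tg_2)-(3+\zeta)g_0\le(3+\zeta)(\lambda-a_0).$$

Since $1\le3+\zeta\le5$, it follows that $\lambda-a_0\ge\frac85\kappa^J(1-q)$.

The optimality conditions of the center imply that the ratios of the coordinates of any feasible point to those of the center sum to $n$. At the center the $n_1$ new variables are equal, by symmetry. Compare with the canonical point, with its new variables also taken equal. This gives

$$n_1\,\frac{2+\lambda}{2+a_0}\le n_0+n_1,\qquad\text{so}\qquad\lambda-a_0\le\frac{3n_0}{n_1}\le\frac38\kappa^J .$$

Thus $q_{J\iota_J}>3/4$. The next string has a different last digit, so at its center this same coordinate is below $1/4$. Consecutive centers are therefore more than $\ln3$ apart, which proves the length bound.

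By Proposition 3.2(iii), all centers covered by one iteration lie within $1/\sqrt6$ of the iterate. Since $2/\sqrt6<\ln3$, one iteration covers at most one of these values. ■

**Monotonicity.** Section 8 of [10] asks whether the infeasibility $\xi^Tx(B)$ decreases along the $\beta$-balanced trajectory as the lower bound $B$ increases. Here $x(B)$ minimizes $(n+1)\ln\xi^Tx-\sum_j\ln x_j$ subject to $Ax=b$ and $(c-\beta\xi)^Tx=B$. The answer is no, for every $\beta>0$.

Take $n=3$ and the single equation $x_3=1$, and define $\xi$ and $c$ by

$$(c-\beta\xi)^Tx=\frac{x_1+x_2}{21}-x_3,\qquad\xi^Tx=x_1-(c-\beta\xi)^Tx .$$

The program with $\xi^Tx=0$ has the unique optimal solution $(0,21,1)$, of value $0$. The assumptions of [10] hold with $B^0=-0.999$ and $x^0=x(B^0)$. The infeasibility $t=\xi^Tx(B)$ minimizes

$$4\ln t-\ln(t+B)-\ln(21+20B-t).$$

At $B=-0.999$ the domain forces $t<1.02$. At $B=-0.9$ the derivative $4/t-1/(t-0.9)+1/(3-t)$ is negative on $(0.9,1.1]$, so $t>1.1$.

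## 9. Open Questions

**The Value of $\sigma_2$.** We know only that $1/2<\sigma_2\le2/3$. The construction of Section 7 was chosen for ease of proof, and we have not estimated its margin over $1/2$.

**Large Rank.** The quantity $1-\sigma_r$ lies between $1/(r+1)$ and $O(r^{-1/3}\ln r)$. Its true order appears to be related to the trade-off between dimension and margin for the greater-than matrix.

**Optimality of the Algorithm.** We do not know whether Algorithm 1 attains the exponent $\sigma_r$ for $r\ge2$. We also do not know whether its factor $n^{r/(r+1)}$ can be lowered to $\sqrt n$, by a different trajectory, with no loss in the exponent of $1/\varepsilon$.

## Appendix

**Proposition A.1.** If a finite matrix $K$ has rank at most $d$ and all $|K_{kl}|\le1$, then $K_{kl}=p_k^Tq_l$ for vectors in $R^d$ with $\|p_k\|\le1$ and $\|q_l\|\le\sqrt d$.

**Proof:** This is a well-known consequence of John's theorem [14]. Factor $K$ in a space whose dimension is its rank. After a linear change of coordinates, the convex hull of the vectors $\pm q_l$ contains the unit ball and lies in the ball of radius $\sqrt d$. Since $|p_k^Tq|\le1$ on that hull, $\|p_k\|\le1$. Pad with zeros if necessary. ■

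**Proposition A.2 (Johnson and Lindenstrauss [15]).** Let $w_1,\dots,w_k$, $k\ge2$, be vectors of Euclidean norm at most $R$, and let $0<\theta<1$. There is a linear map into a Euclidean space of dimension $O(\theta^{-2}\ln k)$ that changes each $w_i^Tw_j$, including those with $i=j$, by at most $\theta R^2$.
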